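# Sharp Waiting Times for a Relaxed Extragradient Method with Countably Many Nonexpansive Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We extend the anchored relaxed extragradient method of Wang and Yang to countably many nonexpansive mappings with a common fixed point, and we determine how long a mapping may be left unused. For the anchor weights $1/(n+1)$, the answer depends on the geometry of the space. A nondecreasing waiting-time bound $g_n$ guarantees strong convergence in all uniformly convex and uniformly smooth spaces if and only if $g_n=O(\log n)$. For the class of $q$-uniformly convex and $s$-uniformly smooth spaces, the exact condition is $g_n=o(n^{\max\{1/q,\,1-1/s\}})$. In a smooth, strictly convex plane, all bounds $g_n=o(\sqrt n)$ suffice if and only if every arc of the unit circle has positive affine length. The counterexamples use infinitely many rank-one projections, and their orbits lie in a plane.

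## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $j$. Let $C\subset E$ be nonempty, closed and convex, and suppose that $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$. For $A,B:C\to E$ and $\lambda,\mu>0$, the general system of variational inequalities asks for $x^*,y^*\in C$ with

$$
\begin{aligned}
\langle \lambda Ay^*+x^*-y^*,\,j(x-x^*)\rangle&\ge0,\quad\forall x\in C,\\
\langle \mu Bx^*+y^*-x^*,\,j(x-y^*)\rangle&\ge0,\quad\forall x\in C.
\end{aligned}\tag{1.1}
$$

Its solutions correspond to the fixed points of $G=Q_C(I-\lambda A)Q_C(I-\mu B)$.

Following Ceng et al. [1] and Qin et al. [2], Wang and Yang [3] sought a solution that is also fixed by a nonexpansive mapping $S$. Their iteration is

$$
x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)Gx_n],\tag{1.2}
$$

where $\delta_n\to\delta\in(0,1)$ and

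- (C1) $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$.

They proved strong convergence in uniformly convex and 2-uniformly smooth spaces, for inverse-strongly accretive $A,B$ and small $\lambda,\mu$, provided that a common solution exists.

Two hypotheses invite improvement. The condition on $\delta_n$ forces both mappings to be used at every late step. Also, 2-uniform smoothness, as opposed to uniform smoothness, serves only to make $G$ nonexpansive. We show that for countably many mappings these hypotheses are linked: the geometry of $E$ decides how far the condition on the weights can be relaxed.

Let $T_0,T_1,\dots:C\to C$ be nonexpansive, with $F=\bigcap_iF(T_i)\ne\emptyset$. For (1.1), one takes $T_0=G$. Consider the Halpern-type [4] iteration

$$
x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{i\ge0}\delta_{n,i}T_ix_n,\tag{1.3}
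$$

where $\delta_{n,i}\ge0$ and $\sum_i\delta_{n,i}=1$. A nondecreasing sequence $g=(g_n)$ of positive integers is a *waiting-time bound* for the weights if

$$
\liminf_{n\to\infty}\sum_{k=n}^{n+g_n-1}\delta_{k,i}>0\quad\text{for every }i.\tag{1.4}
$$

For the choice $\alpha_n=1/(n+1)$ proposed in [3, Remark 3.2], we obtain the following exact conditions for (1.4) to guarantee convergence.

| Class of spaces | Necessary and sufficient condition |
|---|---|
| uniformly convex and uniformly smooth | $g_n=O(\log n)$ |
| $q$-uniformly convex and $s$-uniformly smooth | $g_n=o(n^{\max\{1/q,\,1-1/s\}})$ |
| uniformly convex and 2-uniformly smooth | $g_n=o(\sqrt n)$ |

Anchored iterations for families of mappings have been studied with cyclic control [5], with summably varying mappings [6], and with string averaging [7]. For iterations without an anchor, Tseng [8] allowed unbounded waiting times by estimating the distance travelled during one cycle. We adapt this idea. Combined with the modulus of convexity, it gives only $o(n^{1/p})$ in $L^p$, $p\ge2$. Measuring the distance in the dual space gives the correct order $o(\sqrt n)$.

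Our lower bounds start from the classical device of turning a vector almost without loss by projecting it onto many lines; see, for example, [9]. The Euclidean case needs little more than this device. It is also known that smooth, strictly convex curves can have exceptionally good polygonal approximations [10]. The main work here is to build such curves with prescribed moduli of convexity and smoothness, and to traverse them optimally despite the lag caused by the term $\beta_nx_n$. This lag is the source of the logarithmic threshold.

## 2. Preliminaries

A space is *$q$-uniformly convex*, $2\le q<\infty$, if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. It is *$s$-uniformly smooth*, $1<s\le2$, if its modulus of smoothness is at most $ct^s$ for some $c$. We write $s'=s/(s-1)$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on the space and on the fixed data, but not on running indices or variable points.

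If $E$ is uniformly convex and uniformly smooth, then $j$ and $j^{-1}$ are uniformly continuous on bounded sets. If $E$ is $s$-uniformly smooth, then $j$ is Hölder continuous of order $s-1$ on bounded sets [11].

**Lemma 2.1** (see [11]). *Let $E$ be uniformly convex and $R>0$. There is a continuous, strictly increasing function $\varphi$ with $\varphi(0)=0$ such that*

$$
\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-t(1-t)\varphi(\|x-y\|)
$$

*for $\|x\|,\|y\|\le R$ and $t\in[0,1]$. If $E$ is $q$-uniformly convex, the same inequality holds with the squares replaced by $q$th powers and with $\varphi(r)=cr^q$.*

**Lemma 2.2** (see [12]). *Let $E$ be strictly convex and let $T_i$, $F$ be as in (1.3). Then $V=\sum_{i\ge0}2^{-i-1}T_i$ is nonexpansive and $F(V)=F$.*

**Lemma 2.3** (see [13] and [3, Theorem 3.1, Step 5]). *Let $E$ be uniformly smooth and let $V:C\to C$ be nonexpansive with a fixed point. There is a unique sunny nonexpansive retraction $Q_{F(V)}$ of $C$ onto $F(V)$. If $(y_k)\subset C$ is bounded and $\|y_k-Vy_k\|\to0$, then for $u\in C$,*

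$$
\limsup_k\langle u-Q_{F(V)}u,\,j(y_k-Q_{F(V)}u)\rangle\le0.
$$

**Lemma 2.4** (see [14]). *Let $X_k\ge0$ satisfy $X_{k+1}\le(1-c_k)X_k+o(c_k)$, where $c_k\in(0,1)$ and $\sum c_k=\infty$. Then $X_k\to0$.*

By a *plane* we mean a smooth, strictly convex normed space of dimension two. Fix an auxiliary Euclidean structure on it. Let $t$ be Euclidean arclength on the unit circle of the norm, and let $\vartheta(t)$ be the tangent angle. This function is continuous and strictly increasing. Call a nondegenerate arc *singular* if $\vartheta'=0$ almost everywhere on it. Equivalently, its affine length $\int(\vartheta')^{1/3}dt$ is zero.

**Lemma 2.5.** *For sufficiently close unit vectors $x,y$ of a plane, with parameters $t_x,t_y$,*

$$
\|x-y\|\asymp|t_x-t_y|,\qquad \|jx-jy\|\lesssim|\vartheta(t_x)-\vartheta(t_y)|,\tag{2.1}
$$

$$
1-\langle x,jy\rangle\asymp\int_{t_y}^{t_x}(\vartheta(t)-\vartheta(t_y))\,dt.\tag{2.2}
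$$

*If $r\ge2$ and $|\Delta t|^{r-1}\lesssim|\Delta\vartheta|\lesssim|\Delta t|^{1/(r-1)}$ on all short arcs, then the plane is $r$-uniformly convex and $r'$-uniformly smooth.*

*Proof.* We have $jy=\mathbf n/H$, where $\mathbf n$ is the Euclidean outer unit normal at $y$ and $H$ is the support function of the unit ball at $\mathbf n$. Both are Lipschitz functions of $\vartheta$, and $H\asymp1$. Since the circle is a $C^1$ curve, (2.1) follows. The identity

$$
1-\langle x,jy\rangle=\frac1H\int_{t_y}^{t_x}\sin(\vartheta(t)-\vartheta(t_y))\,dt
$$

gives (2.2).

Under the additional hypothesis, (2.2) yields

$$
\|x-y\|^r\lesssim1-\langle x,jy\rangle\lesssim\|x-y\|^{r'}.
$$

By compactness and strict convexity, this holds for all unit vectors. For $x\ne-y$ and $z=(x+y)/\|x+y\|$, we get

$$
2-\|x+y\|=(1-\langle x,jz\rangle)+(1-\langle y,jz\rangle)\gtrsim\|x-y\|^r.
$$

For $\|v\|\le1/2$ and $x_\pm=(y\pm v)/\|y\pm v\|$, we get

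$$
\|y+v\|+\|y-v\|-2=\sum_\pm\|y\pm v\|(1-\langle x_\pm,jy\rangle)\lesssim\|v\|^{r'}.
$$

These are the required bounds on the moduli. ∎

We next construct unit circles that alternate, at every scale, between advancing and turning. Let $M\ge6$ be an even integer. Let $d_1<d_2<\cdots$ be integers with

$$
d_m>m,\qquad\sum_{m\ge1}\omega_m\le\tfrac14,\quad\text{where }\omega_m=M^{m-d_m}.\tag{2.3}
$$

Put

$$
J_m=\bigcup_{l\in\mathbb Z}\Big[(l+\tfrac12)M^{-m},\ (l+\tfrac12)M^{-m}+M^{-d_m}\Big).
$$

Then $|J_m\cap[0,1]|=\omega_m$, so almost every point lies in only finitely many $J_m$. Let $\Omega$ be the set of points that lie in a finite, even number of them.

**Lemma 2.6.** *There is a plane whose unit circle has a parameter $\sigma$ with*

$$
dt=\mathbf 1_\Omega\,d\sigma,\qquad d\vartheta=c_0(1-\mathbf 1_\Omega)\,d\sigma,\qquad c_0>0.\tag{2.4}
$$

*If $r>2$ and $d_m=\lceil m(r-1)\rceil$, this plane is $r$-uniformly convex and $r'$-uniformly smooth.*

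*Proof.* Fix a cell $[lM^{-k},(l+1)M^{-k}]$ with $k\ge1$. For $m<k$, every endpoint of a component of $J_m$ lies on the grid $M^{-k}\mathbb Z$, or at most $M^{-k-1}$ to the right of a grid point.

Consider the two intervals of length $M^{-d_k}$ adjacent to the midpoint of the cell. Membership in $J_1,\dots,J_{k-1}$ is constant on their union. The right interval lies in $J_k$, and the left one is disjoint from $J_k$. In each of them, the sets $J_m$ with $m>k$ occupy measure at most

$$
\sum_{m>k}(M^{m-d_k}+1)M^{-d_m}\le M^{-d_k}\Big(\frac14+\frac1{M-1}\Big)\le\frac12M^{-d_k}.
$$

Thus $\Omega$ and its complement each have measure at least $M^{-d_k}/2$ in the cell.

Consequently, (2.4) defines continuous, strictly increasing functions $t(\sigma)$ and $\vartheta(\sigma)$. Since $\Omega$ is 1-periodic, we can choose $c_0$ so that $\vartheta(\sigma+1)=\vartheta(\sigma)+\pi$. In $\mathbb R^2=\mathbb C$, define

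$$
y(\sigma)=\int_0^\sigma e^{i\vartheta}\mathbf 1_\Omega\,d\sigma-\frac12\int_0^1e^{i\vartheta}\mathbf 1_\Omega\,d\sigma .
$$

Then $y(\sigma+1)=-y(\sigma)$. In its arclength parameter $t$, this closed curve is $C^1$, and its tangent angle increases strictly through $2\pi$. It is therefore the unit circle of a plane.

Now let $d_m=\lceil m(r-1)\rceil$. A parameter interval of length $h\le1$ contains a cell with $M^{-k}\asymp h$. On this interval, both $\Delta t$ and $\Delta\vartheta$ lie between constant multiples of $h^{r-1}$ and $h$. Lemma 2.5 applies. ∎

The last lemma turns cheap motion along a unit circle into divergence. For this lemma, take $\alpha_n=1/(n+1)$, fix $\beta_n,\gamma_n$ satisfying (C1) and (C3), and put

$$
\tau=\tfrac12\big(1+\sup_n\beta_n\big)<1.
$$

Let $E$ be smooth and strictly convex, and let $\Pi\subset E$ be a two-dimensional subspace. Fix a nondegenerate closed arc $\Lambda$ of the unit circle of $\Pi$. Take it so short that (2.1) holds on it and $\langle x,jy\rangle\ge1/2$ for $x,y\in\Lambda$.

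A *tour* is a periodic sequence $(y_k)_{k\in\mathbb Z}$ in $\Lambda$ that, in one period, moves monotonically from one end of $\Lambda$ to the other and back. Pauses are allowed. If the period is $p$, put

$$
a_k=\|y_{k+1}-y_k\|,\qquad b_k=\|(jy_{k+1}-jy_k)|_\Pi\|,\qquad W=\sum_{k=1}^p b_k\sum_{l\ge0}\tau^la_{k-l}.
$$

We call $W$ the *cost* of the tour. By (2.1), $\sum_{k=1}^pb_k\lesssim1$.

**Lemma 2.7.** *Let $g$ be a nondecreasing sequence of positive integers. Consider tours with periods $p_\nu$ and costs $W_\nu$, whose point sets increase and have cardinalities tending to infinity. Suppose that there are integers $N_\nu$ with*

$$
p_\nu\le\min\{g_{N_\nu},N_\nu\},\qquad\sup_\nu\frac{N_\nu W_\nu}{p_\nu}<\infty.\tag{2.5}
$$

*Then (1.3) diverges for some data satisfying (1.4). One can take $C=E$, $T_0=I$, $\delta_{n,0}=1/2$, and rank-one projections $T_1,T_2,\dots$ of norm one, with $F=\{0\}$.*

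*Proof.* We have $N_\nu\ge p_\nu\to\infty$, so we may assume $N_{\nu+1}>2N_\nu$. For a unit vector $y$, put $P_yx=\langle x,jy\rangle y$. Let $T_1,T_2,\dots$ enumerate the projections $P_y$ for all points $y$ of the tours. Then $F=\{0\}$. Choose $u\in\Lambda$, so that all iterates lie in $\Pi$.

For $N_\nu\le n<2N_\nu$, give weight $1/2$ to $T_0$ and weight $1/2$ to $P_{y_n}$, where $(y_n)$ is the $\nu$th tour. At all other times, put $\delta_{n,i}=2^{-i-1}$. An interval $[n,n+g_n)$ either contains a time of the second kind or contains a full period of one tour. Since the point sets increase, (1.4) holds.

Suppose that $x_n$ converges. Taking limits in (1.3) along $n=2N_\nu$ shows that the limit is fixed by $V$. It is therefore $0$ by Lemma 2.2. Fix $\nu$, omit it from the notation, and put $\rho=\sup_{n\ge N}\|x_n\|$. Thus $\rho\to0$ as $\nu\to\infty$.

For $N\le n<2N$,

$$
x_{n+1}=\alpha_nu+(\beta_n+\gamma_n/2)x_n+(\gamma_n/2)P_{y_n}x_n,\qquad\beta_n+\gamma_n/2\le\tau.\tag{2.6}
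$$

Define $\eta_N=\rho$ and $\eta_{n+1}=1/N+\tau\eta_n+2\rho a_n$. We claim that $\operatorname{dist}(x_n,\mathbb Ry_n)\le\eta_n$. This is clear for $n=N$. If it holds for $n$, then by (2.6) the point $c_ny_n$ of $\mathbb Ry_n$ nearest to $x_{n+1}$ satisfies

$$
\|x_{n+1}-c_ny_n\|\le1/N+\tau\eta_n,\qquad|c_n|\le2\rho.\tag{2.7}
$$

Replacing $y_n$ by $y_{n+1}$ proves the claim for $n+1$.

Next,

$$
0\le1-\langle y_n,jy_{n+1}\rangle\le\langle y_{n+1}-y_n,\,jy_{n+1}-jy_n\rangle\le a_nb_n.
$$

Together with (2.7), this gives $|\langle x_{n+1},jy_{n+1}-jy_n\rangle|\le b_n\eta_{n+1}$. Put $v_n=\langle x_n,jy_n\rangle$. Applying $jy_n$ to (2.6), we obtain

$$
v_{n+1}\ge v_n+\alpha_n(\tfrac12-\rho)-b_n\eta_{n+1}.\tag{2.8}
$$

The recursion for $\eta_n$ gives

$$
\eta_{n+1}\le\rho\tau^{n+1-N}+\frac1{(1-\tau)N}+2\rho\sum_{l\ge0}\tau^la_{n-l}.
$$

The interval $[N,2N)$ is covered by at most $2N/p$ periods, and $b_n\le2$. Hence

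$$
\sum_{n=N}^{2N-1}b_n\eta_{n+1}\lesssim\rho+\frac1p+\rho\,\frac{NW}p\longrightarrow0.
$$

Since $\sum_{n=N}^{2N-1}\alpha_n\ge1/2$, summing (2.8) gives $2\rho\ge v_{2N}-v_N\ge1/4-o(1)$. This is a contradiction. ∎

## 3. Main Results

We first prove convergence for general anchor weights. The set $C$ may be any nonempty closed convex set.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth. Let $T_i:C\to C$ be nonexpansive with $F\ne\emptyset$, and let $(x_n)$ be given by (1.3), with (C1)–(C3). Suppose that the positive integers are partitioned into blocks $I_k=[n_k,n_{k+1})$ such that*

$$
\bar\alpha_k:=\sum_{n\in I_k}\alpha_n\to0,\qquad\liminf_k\sum_{n\in I_k}\delta_{n,i}>0\quad\text{for every }i.\tag{3.1}
$$

*Assume one of the following:*

- (a) *$|I_k|=O(\log(1/\bar\alpha_k))$;*
- (b) *$E$ is $q$-uniformly convex and $|I_k|^{q-1}\bar\alpha_k\to0$;*
- (c) *$E$ is $s$-uniformly smooth and $|I_k|^{s'-1}\bar\alpha_k\to0$;*
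- (d) *$E$ is a plane with no singular arc and $|I_k|\bar\alpha_k\to0$.*

*Then $x_n\to Q_Fu$ strongly.*

*Proof.* The proof has four steps. After a translation, assume that $Q_Fu=0$. Put $R=\|u\|$. Then $\|x_n\|\le R$ for all $n$, and we may assume $R>0$.

*Step 1. Estimates for one iteration.* Put

$$
\kappa_n=\frac{\gamma_n}{1-\alpha_n},\qquad V_n=\sum_i\delta_{n,i}T_i,\qquad U_n=(1-\kappa_n)I+\kappa_nV_n,\qquad z_n=U_nx_n.
$$

There is $\kappa>0$ with $\kappa\le\kappa_n\le1-\kappa$ for all $n$. Since $x_{n+1}=\alpha_nu+(1-\alpha_n)z_n$, we have

$$
\|x_{n+1}-z_n\|\le2R\alpha_n,\qquad\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,jx_{n+1}\rangle.\tag{3.2}
$$

By convexity and Lemma 2.1,

$$
e_n:=\|x_n\|^2-\|z_n\|^2\ge\kappa^2\sum_i\delta_{n,i}\,\varphi(\|x_n-T_ix_n\|).\tag{3.3}
$$

Let $D(x,z)=\frac12\|x\|^2+\frac12\|z\|^2-\langle x,jz\rangle\ge0$. As $\|V_nx_n\|\le\|x_n\|$,

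$$
\kappa D(x_n,z_n)\le(1-\kappa_n)D(x_n,z_n)+\kappa_nD(V_nx_n,z_n)\le e_n/2.\tag{3.4}
$$

*Step 2. Critical blocks.* Put $X_k=\|x_{n_k}\|^2$, and call $I_k$ *critical* if $X_{k+1}>\exp(-\bar\alpha_k)X_k$. On a critical block, (3.2) gives

$$
\sum_{n\in I_k}e_n\le X_k-X_{k+1}+4R^2\bar\alpha_k\le5R^2\bar\alpha_k.\tag{3.5}
$$

In particular, $\|x_n\|^2$ varies by $O(\bar\alpha_k)$ for $n_k\le n\le n_{k+1}$.

*Step 3. The iterates barely move on critical blocks.* We show that, as $k\to\infty$ through critical indices,

$$
\operatorname{diam}\{x_n:n_k\le n\le n_{k+1}\}\to0.\tag{3.6}
$$

*Case (a).* Let $n_k\le m<m+l\le n_{k+1}$, and put $\tilde x=U_{m+l-1}\cdots U_mx_m$. Then $\|\tilde x-x_{m+l}\|\le2R\bar\alpha_k$. Each $U_n$ has the form $\kappa I+(1-\kappa)U_n'$, with $U_n'$ nonexpansive and $U_n'0=0$. Hence

$$
\tilde x=\kappa^lx_m+(1-\kappa^l)y\quad\text{for some }y\text{ with }\|y\|\le\|x_m\|.
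$$

Since $\|x_m-\tilde x\|\le\|x_m-y\|$, Lemma 2.1 and Step 2 give

$$
\kappa^l(1-\kappa)\varphi(\|x_m-\tilde x\|)\le\|x_m\|^2-\|\tilde x\|^2\lesssim\bar\alpha_k.
$$

Thus $\|x_{m+l}-x_m\|\to0$, uniformly over those $m,l$ for which $\kappa^l\ge\sqrt{\bar\alpha_k}$. By (a), a bounded number of such intervals covers the block. This proves (3.6).

*Case (b).* Lemma 2.1 gives $\|x_n-z_n\|^q\lesssim\|x_n\|^q-\|z_n\|^q\lesssim e_n$. By Hölder's inequality and (3.5),

$$
\sum_{n\in I_k}\|x_{n+1}-x_n\|\lesssim(|I_k|^{q-1}\bar\alpha_k)^{1/q}+\bar\alpha_k\to0.
$$

*Case (c).* We use the standard argument for the Baillon–Haddad inequality [15]. By the Hölder continuity of $j$, there is $K_0\ge R$ such that

$$
0\le D(x+h,z)\le D(x,z)+\langle h,jx-jz\rangle+K_0\|h\|^s
$$

for $\|x\|,\|z\|\le R$ and $\|h\|\le1$. Choose $h$ with

$$
\|h\|=\Big(\frac{\|jx-jz\|}{2K_0}\Big)^{1/(s-1)},\qquad\langle h,jx-jz\rangle=-\|h\|\,\|jx-jz\|.
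$$

This gives $\|jx-jz\|^{s'}\lesssim D(x,z)$. By (3.2), (3.4) and (3.5),

$$
\begin{aligned}
\sum_{n\in I_k}\|jx_{n+1}-jx_n\|&\lesssim\sum_{n\in I_k}(e_n^{1/s'}+\alpha_n^{s-1})\\
&\lesssim(|I_k|^{s'-1}\bar\alpha_k)^{1/s'}+(|I_k|^{s'-1}\bar\alpha_k)^{s-1}\to0.
\end{aligned}
$$

Uniform continuity of $j^{-1}$ gives (3.6).

*Case (d).* Suppose that the diameters stay bounded away from zero along some critical blocks. By Step 2, the norms $\|x_n\|$ and $\|z_n\|$ are then bounded away from zero on all late blocks of this sequence.

Put the measure $\min\{\vartheta',1\}\,dt$ on the unit circle. For nonzero $x,z$, let $d(x,z)$ be the smaller of the masses of the two arcs joining $\hat x=x/\|x\|$ and $\hat z=z/\|z\|$. Every nondegenerate arc has positive mass, so $d$ is a continuous metric on the compact unit circle.

Suppose that a short arc from $\hat z$ to $\hat x$ has mass $m$. Its length is at least $m$, and on it $|\vartheta(t)-\vartheta(t_{\hat z})|\ge m-|t-t_{\hat x}|$. The integral in (2.2) is therefore at least $m^2/2$. Using compactness for distant pairs, we obtain

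$$
d(x,z)^2\lesssim1-\langle\hat x,j\hat z\rangle\le\frac{D(x,z)}{\|x\|\|z\|}.
$$

Also $d(z_n,x_{n+1})\lesssim\alpha_n$. Hence

$$
\sum_{n\in I_k}d(x_n,x_{n+1})\lesssim(|I_k|\bar\alpha_k)^{1/2}+\bar\alpha_k\to0.
$$

Both the directions and the norms thus have oscillation tending to zero, a contradiction.

*Step 4. Convergence.* Fix $i$. By (3.1), (3.3) and (3.5), the minimum of $\|x_n-T_ix_n\|$ over a critical block tends to zero. By (3.6), $\|x_{n_k}-T_ix_{n_k}\|\to0$ along critical indices. Dominated convergence gives the same statement for the mapping $V$ of Lemma 2.2. Lemma 2.3, (3.6) and uniform continuity of $j$ now show that

$$
\varepsilon_k:=\max_{n\in I_k}\max\{\langle u,jx_{n+1}\rangle,0\}\to0
$$

along critical indices. Put $\varepsilon_k=0$ for the other indices. By (3.2) and the definition of a critical block,

$$
X_{k+1}\le\exp(-\bar\alpha_k)X_k+2\bar\alpha_k\varepsilon_k\quad\text{for all }k.
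$$

Lemma 2.4 gives $X_k\to0$. Finally, $\|x_n\|\le\|x_{n_k}\|+2R\bar\alpha_k$ for $n\in I_k$, so $x_n\to0$. ∎

Now take $\alpha_n=1/(n+1)$ and fix any $\beta_n,\gamma_n$ satisfying (C1) and (C3). Call a nondecreasing sequence $g$ of positive integers *admissible for $E$* if (1.3) converges strongly to $Q_Fu$ for every closed convex $C\subset E$, every sequence of nonexpansive self-mappings of $C$ with $F\ne\emptyset$, every $u\in C$, and all weights satisfying (1.4).

**Theorem 3.2.** *With these parameters, the following statements hold.*

1. *The sequence $g$ is admissible for every uniformly convex and uniformly smooth space if and only if $g_n=O(\log n)$.*
2. *Let $1<s\le2\le q<\infty$ and $\theta=\max\{1/q,1-1/s\}$. The sequence $g$ is admissible for every $q$-uniformly convex and $s$-uniformly smooth space if and only if $g_n=o(n^\theta)$. There is a single plane in this class for which the condition is necessary.*
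3. *If $E$ is uniformly convex and uniformly smooth and $\dim E\ge2$, then every admissible sequence satisfies $g_n=o(\sqrt n)$. The converse holds if $E$ is also 2-uniformly smooth or 2-uniformly convex.*
4. *For a plane $E$, all nondecreasing sequences $g_n=o(\sqrt n)$ are admissible if and only if its unit circle has no singular arc.*

*Proof.* The proof has six steps.

*Step 1. Sufficiency.* Put $n_1=1$ and $n_{k+1}=n_k+g_{n_k}$. Then $\bar\alpha_k\le g_{n_k}/n_k$, and in each case (1.4) gives (3.1).

If $g_n=O(\log n)$, then $\log(1/\bar\alpha_k)\ge\frac12\log n_k$ for large $k$, so Theorem 3.1(a) applies. If $g_n=o(n^{1/r})$, then $|I_k|^{r-1}\bar\alpha_k\to0$. Taking $r=q$, $s'$ or $2$ in Theorem 3.1(b)–(d) proves the other sufficiency statements.

*Step 2. Necessity in (3).* Choose a two-dimensional subspace and a short arc $\Lambda$ as in Lemma 2.7. Parametrize $\Lambda$ by $\sigma=t+\vartheta$. Divide the parameter interval into $2^L$ equal parts, and traverse it forward and backward without pauses. These tours have increasing point sets. Their periods are $p=2^{L+1}$, and $a_k,b_k\lesssim1/p$. Hence $W\lesssim1/p$.

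If $g_n\ne o(\sqrt n)$, there is $c\in(0,1]$ with $g_N\ge c\sqrt N$ for infinitely many $N$. For each large such $N$, take the largest $L$ with $p\le c\sqrt N$. Then $NW/p\lesssim N/p^2\lesssim1$, and Lemma 2.7 applies.

*Step 3. Tours in the planes of Lemma 2.6.* Let $\Lambda$ correspond to $0\le\sigma\le M^{-L_0}$, with $L_0$ large enough to make the arc short. Given $L\ge L_0$, mark the following points of this interval:

- the points of $M^{-L}\mathbb Z$;
- the endpoints of the components of $J_1,\dots,J_L$.

The marked sets increase with $L$. Choose integers $w_1,\dots,w_L\ge0$, and put $w_m=0$ for $m>L$. Traverse the marked points forward and backward. At each visit to an endpoint of a component of $J_m$, pause for $w_m$ steps. If several values of $m$ apply, add the pauses. The period satisfies

$$
M^{L-L_0}\le p\le6\sum_{m\le L}M^m(w_m+1).\tag{3.7}
$$

We claim that

$$
W\lesssim M^{-L}\sum_{m\ge1}\omega_m\tau^{w_m}.\tag{3.8}
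$$

Let $H_k$ be the parameter interval traversed at step $k$, so that $|H_k|\le M^{-L}$. By (2.1) and (2.4),

$$
a_{k-l}b_k\lesssim|H_{k-l}\cap\Omega|\,|H_k\setminus\Omega|.\tag{3.9}
$$

If one of two points belongs to $\Omega$ and the other does not, then some $J_m$ contains exactly one of them. The right side of (3.9) is therefore at most

$$
\sum_m\big(|H_{k-l}\cap J_m|\,|H_k\setminus J_m|+|H_{k-l}\setminus J_m|\,|H_k\cap J_m|\big).
$$

For $m\le L$, each $H_k$ lies inside or outside $J_m$, up to endpoints. Passing from one side to the other requires a pause of $w_m$ steps. Thus, for every $m$, the $m$th summand vanishes when $l<w_m$.

Over one period, $\sum_k|H_k\cap J_m|\le2\omega_m$. For fixed $l$, the sum over $k$ of the $m$th summand is therefore at most $4M^{-L}\omega_m$. Multiplying by $\tau^l$ and summing over $l\ge w_m$ and over $m$ proves (3.8).

*Step 4. Necessity in (2).* Put $r=1/\theta=\min\{q,s'\}$. If $r=2$, use Step 2 in the Euclidean plane.

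Let $r>2$. Take $d_m=\lceil m(r-1)\rceil$, so that $\omega_m\le M^{-m(r-2)}$. Choose $M$ large enough for (2.3). The resulting plane is $r$-uniformly convex and $r'$-uniformly smooth. Since $r\le q$ and $r'\ge s$, it belongs to the required class. It does not depend on $g$.

Fix an integer $w$ with $\tau^w\le M^{-(r-1)}$, and use the pauses

$$
w_m=w(L-m),\qquad m\le L.
$$

The long pauses occur only at the few coarse endpoints. Indeed, (3.7) gives $p\asymp M^L$, say $p\le c_1M^L$. By (3.8),

$$
W\lesssim M^{-L}\Big(\sum_{m\le L}M^{-m(r-2)-(L-m)(r-1)}+\sum_{m>L}M^{-m(r-2)}\Big)\lesssim M^{-L(r-1)}.
$$

Suppose that $g_N\ge cN^{1/r}$ for infinitely many $N$, where $c\in(0,1]$. For each large such $N$, take the largest $L$ with $c_1M^L\le cN^{1/r}$. Then $p\le\min\{g_N,N\}$ and $NW/p\lesssim NM^{-Lr}\lesssim1$. By Lemma 2.7, $g$ is not admissible.

*Step 5. Necessity in (1).* Suppose that $\limsup g_n/\log n=\infty$, and take $M=6$. Choose increasing integers $N_L\ge2$ such that

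$$
12M^L(\ell_L+1)\le\min\{g_{N_L},N_L\},\qquad\ell_L=\Big\lceil\frac{\log N_L}{\log(1/\tau)}\Big\rceil.
$$

Next choose increasing integers $d_m\ge2m$ so large that $\omega_{L+1}\le2^{-L}/N_L$ for all $L\ge1$. Then (2.3) holds. The plane of Lemma 2.6 is uniformly convex and uniformly smooth, because it is strictly convex, smooth and finite dimensional.

In the $L$th tour, use $w_m=\ell_L$ for all $m\le L$. By (3.7), $p\le\min\{g_{N_L},N_L\}$. By (3.8),

$$
W\lesssim\tau^{\ell_L}+\sum_{m>L}\omega_m\lesssim1/N_L.
$$

Lemma 2.7 shows that $g$ is not admissible for this plane.

*Step 6. Necessity in (4).* Let $\Lambda$ be a short singular arc. The measures $dt$ and $d\vartheta$ are mutually singular on it. In the parameter $\sigma=t+\vartheta$, they therefore have the form (2.4), with $c_0=1$ and some bounded measurable set $\Omega$. Put

$$
\psi(h)=\sup_{|v|\le h}|(\Omega+v)\setminus\Omega|.
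$$

This function is bounded, and $\psi(h)\to0$ as $h\to0$ by continuity of translations in $L^1$.

Use the tours of Step 2, with mesh $h\asymp1/p$. Points of $H_{k-l}$ and $H_k$ are at distance at most $(l+1)h$. By (3.9) and dominated convergence,

$$
W\lesssim h\sum_{l\ge0}\tau^l(l+1)\psi((l+1)h)=o(1/p).
$$

Choose $\zeta_L>0$ with $\zeta_L\to0$ and $W_L\le\zeta_L/p_L$, and put $N_L=\lceil p_L^2/\zeta_L\rceil$. Pass to a subsequence, relabelled by $L$, on which $\zeta_L\le1$ and $N_L$ increases. Define $g_n=p_L$ for $N_L\le n<N_{L+1}$, and $g_n=1$ for $n<N_1$. Then $g_n=o(\sqrt n)$ and (2.5) holds. So $g$ is not admissible. ∎

**Corollary 3.3.** *Let $E$ be uniformly convex and 2-uniformly smooth, with smoothness constant $K$ as in [3], and let $C$ be a closed convex sunny nonexpansive retract of $E$. Let $A,B:C\to E$ be $\alpha$- and $\beta$-inverse-strongly accretive, with $0<\lambda<\alpha/K^2$ and $0<\mu<\beta/K^2$. Take $T_0=G$ and nonexpansive $T_1,T_2,\dots:C\to C$ with $F\ne\emptyset$. Assume (C1)–(C3), (3.1) and $|I_k|\bar\alpha_k\to0$. Then (1.3) converges strongly to $\bar x=Q_Fu$, and $(\bar x,Q_C(\bar x-\mu B\bar x))$ solves (1.1).*

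*If $\alpha_n=1/(n+1)$ and $\dim E\ge2$, a waiting-time bound $g$ guarantees this conclusion for all such data if and only if $g_n=o(\sqrt n)$.*

*Proof.* The mapping $G$ is nonexpansive, and its fixed points give solutions of (1.1), by [3, Lemmas 2.7 and 2.8]. Apply Theorem 3.1(c) with $s=2$ and Theorem 3.2(3). The counterexamples of Lemma 2.7 have $C=E$ and $T_0=I$, which is $G$ for $A=B=0$. ∎

**Remark 3.4.** Theorem 3.1 of [3] is recovered with blocks of length one, $\delta_{n,0}=1-\delta_n$, and $T_i=S$, $\delta_{n,i}=2^{-i}\delta_n$ for $i\ge1$. Theorem 3.2(3) also shows that $o(\sqrt n)$ is the exact condition in every $L^p$ space of dimension at least two, $1<p<\infty$.

**Remark 3.5.** The sufficient conditions apply to finite families, by repeating one mapping and splitting its weight. The lower bounds use infinitely many distinct mappings. We do not claim that the conditions are necessary for a fixed finite number of mappings.

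## References

[1] L.-C. Ceng, C.-Y. Wang, and J.-C. Yao, "Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities," *Mathematical Methods of Operations Research*, vol. 67, pp. 375–390, 2008.

[2] X. Qin, S. Y. Cho, and S. M. Kang, "Convergence of an iterative algorithm for systems of variational inequalities and nonexpansive mappings with applications," *Journal of Computational and Applied Mathematics*, vol. 233, pp. 231–240, 2009.

[3] Y. Wang and L. Yang, "Modified relaxed extragradient method for a general system of variational inequalities and nonexpansive mappings in Banach spaces," *Abstract and Applied Analysis*, 2012.

[4] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[5] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 202, pp. 150–159, 1996.

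[6] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[7] Y. Censor and A. Nisenbaum, "String-averaging methods for best approximation to common fixed point sets of operators: the finite and infinite cases," *Fixed Point Theory and Algorithms for Sciences and Engineering*, 2021.

[8] P. Tseng, "On the convergence of the products of firmly nonexpansive mappings," *SIAM Journal on Optimization*, vol. 2, pp. 425–434, 1992.

[9] E. Kopecká and V. Müller, "A product of three projections," *Studia Mathematica*, vol. 223, pp. 175–186, 2014.

[10] P. M. Gruber and P. Kenderov, "Approximation of convex bodies by polytopes," *Rendiconti del Circolo Matematico di Palermo*, vol. 31, pp. 195–225, 1982.

[11] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

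[12] R. E. Bruck, Jr., "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[13] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[14] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[15] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.
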